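# A sharp threshold for distributed tracking of a diffusing root from fading observations over time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network of agents tracks the root of a sum of regression functions from noisy evaluations. The root moves in $\mathbb R^l$, $l\ge3$, by known rigid motions plus Gaussian noise of constant variance $q$. Agent $i$ has Gaussian observation noise of variance $\sigma_i^2$. Its regression function is bounded and, far from the root, points to it with strength $\beta_i/\text{distance}$. Let $\gamma^2=\sum_i\beta_i^2/(q\sigma_i^2)$.

We prove that if $\gamma<l-2$, the error of every algorithm tends to infinity almost surely, even with centralized processing and adaptive queries. If $\gamma\ge l-2$, a distributed stochastic approximation algorithm with constant step-sizes comes arbitrarily close to the root infinitely often. This holds over any uniformly jointly strongly connected network with column-stochastic weights. Below the threshold, the best probability of being near the root at some time after $n$ is $n^{-(l-2-\gamma)/2+o(1)}$, and the same algorithm attains this exponent. For the time-averaged $p$th moment of the error a gap remains: the algorithm keeps it bounded if $\gamma>l+p$, and no algorithm does if $\gamma<l+p-(2p+4)/l$.

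**Keywords:** Distributed algorithm, Dynamic stochastic approximation, Time-varying network, Phase transition, Hardy's inequality

## 1 Introduction

Sensor networks are often required to follow a moving quantity that no sensor observes directly. Dynamic stochastic approximation models this quantity as the root of a time-varying regression function, evaluated with noise at points chosen by the algorithm [1, 2].

Building on the expanding truncations of [3], Fu, Chen and Zhao [4] gave a distributed algorithm that converges to such a root over time-varying networks. Their regression functions need no lower growth bound, so the signal may fade with the distance from the root, as physical signals do. However, their dynamic noise is absolutely summable, and the root therefore settles at a fixed offset from a known orbit. They ask for weaker conditions on the dynamics and for results on unbalanced networks.

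A real target keeps receiving disturbances. This case is well studied when the restoring force is linear, locally linearized or strongly monotone [5–8], and in distributed online optimization [9]. There the issue is the size of the error. With a fading signal a more basic issue arises, because a large error weakens the observations needed to correct it. Can the root be lost forever? If stochastic approximation loses it, could a Bayesian filter with an active search, or a well-placed formation of agents, do better?

Noisy search for a target with unknown constant velocity on a circle is treated in [10]. Closest in theme are two recent physics papers, on the phases of the Bayesian posterior of a diffusing target [11] and on localization transitions of agents steered by intermittent sensing [12]. To our knowledge, no sharp threshold over all adaptive query rules was known for fading regression functions.

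In this paper we answer both questions for Gaussian noises and rigid dynamics in dimension $l\ge3$.

First, we show that inverse-distance fading is critical, and we find the exact signal-to-noise ratio below which every algorithm loses the root. This impossibility result also holds for all uniformly Lipschitz dynamics that do not contract volume.

Second, we show that a constant-step, push-sum version of the recursion in [4] reaches the threshold, including the critical point, over unbalanced time-varying networks. Below the threshold it attains the optimal decay exponent. In these two respects nothing is gained by centralization, search or spreading the agents out.

Third, for each moment of the error, we locate the value of $\gamma$ needed for boundedness on average to within a factor $l/(l-2)$.

The main step is a comparison for the conditional density of the root. Diffusion spreads this density and observations concentrate it. Hardy's inequality bounds the second effect by the first, wherever the queries are placed. The entropy form of this balance goes back to [13]. The use of Hardy's inequality in $L^s$ is familiar from diffusions with singular drift [14], and the decay argument follows Nash [15]. For the positive result we use push-sum weights [16, 17] and Lamperti's test functions [18].

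Section 2 gives the model and the algorithm, and Section 3 the assumptions and results. Auxiliary sequences are analysed in Section 4, and the theorems are proved in Section 5. Section 6 contains an example and Section 7 concludes.

## 2 Problem formulation and distributed root-tracking algorithm

### 2.1 Problem formulation

The agents $\mathcal V=\{1,\dots,N\}$ communicate over deterministic digraphs $\mathcal G(k)$. Let $N_i(k)\ni i$ be the set of agents heard by $i$ at time $k$. The weight matrix $W(k)=[w_{ij}(k)]$ has $w_{ij}(k)=0$ for $j\notin N_i(k)$.

Throughout, $l\ge3$. The regression functions are

$$f_k=\frac1N\sum_{i=1}^Nf_{i,k},\qquad f_{i,k}(x)=\varphi_{i,k}(x-\theta_k),\tag{1}$$

where the $\varphi_{i,k}:\mathbb R^l\to\mathbb R^l$ are deterministic Borel functions with $\sum_i\varphi_{i,k}(0)=0$. The root starts at a deterministic point $\theta_0$ and obeys

$$\theta_{k+1}=g_k(\theta_k)+\xi_{k+1},\tag{2}$$

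with known maps $g_k$. At time $k\ge1$, agent $i$ queries a point $z_{i,k}$, observes

$$O_{i,k}=f_{i,k}(z_{i,k})+\epsilon_{i,k},\tag{3}$$

and forms an estimate $x_{i,k}$.

Let $\mathcal F_k$ be generated by an independent random seed and all agents' observations up to time $k$. An algorithm is *admissible* if $x_{i,k}$ and $z_{i,k+1}$ are $\mathcal F_k$-measurable. Such an algorithm may ignore the communication constraints, query anywhere, and use full knowledge of the model, including $\theta_0$.

Let $\mathcal F_k^*\supset\mathcal F_k$ be generated by the seed and all noises up to time $k$. The smallest and largest errors are

$$e_k^-=\min_i\|x_{i,k}-\theta_k\|,\qquad e_k^+=\max_i\|x_{i,k}-\theta_k\|.$$

### 2.2 Algorithm

Starting from $\pi_{i,0}=1$ and any deterministic $x_{i,0}$, agent $i$ computes

$$\pi_{i,k+1}=\sum_{j\in N_i(k)}w_{ij}(k)\pi_{j,k},\qquad z_{i,k+1}=g_k(x_{i,k}),\tag{4}$$

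$$x_{i,k+1}=\frac1{\pi_{i,k+1}}\Big(\sum_{j\in N_i(k)}w_{ij}(k)\pi_{j,k}\,g_k(x_{j,k})+a_iO_{i,k+1}\Big).\tag{5}$$

The step-sizes $a_i>0$ are constant. With the variances $q,\sigma_i^2$ of A1 below, they satisfy

$$\frac1{N^2}\sum_{i=1}^Na_i^2\sigma_i^2=q.\tag{6}$$

Three comments are in order. 1) Each message consists of $l+1$ numbers. 2) For doubly stochastic weights $\pi_{i,k}\equiv1$, and (5) is the recursion of [4] with constant steps and no truncation. 3) Rule (6) makes the noise injected into the network average as large as the noise that drives the root. For identical agents it gives $a_i=\sqrt{Nq}/\sigma$, the gain known from linear tracking theory [5], whatever the regression function.

## 3 Assumptions and main results

### 3.1 Assumptions

**A1** The vectors $\xi_k\sim\mathcal N(0,q\mathbf I_l)$ and $\epsilon_{i,k}\sim\mathcal N(0,\sigma_i^2\mathbf I_l)$ are all independent, and $q,\sigma_i>0$.

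**A2** a) The $g_k$ have a common Lipschitz constant $L_g$, and $\operatorname{vol}(g_k^{-1}(E))\le\operatorname{vol}(E)$ for all Borel sets $E$.

b) $g_k(x)=U_kx+g_k(0)$ with $U_k$ orthogonal. This implies a).

**A3** Each $W(k)$ is column stochastic, and $w_{ij}(k)\ge\kappa$ for $j\in N_i(k)$, where $\kappa\in(0,1)$. For some $B$, the union of any $B$ consecutive graphs is strongly connected.

**A4** There are deterministic vectors $b_{i,k}$ and constants $\beta_i\ge0$ such that

$$\limsup_{\|y\|\to\infty}\ \sup_k\ \|y\|\,\|\varphi_{i,k}(y)-b_{i,k}\|\le\beta_i.\tag{7}$$

We then set $\gamma^+=\big(\sum_i\beta_i^2/(q\sigma_i^2)\big)^{1/2}$.

**A5** Let $\psi_k=\frac1N\sum_ia_i\varphi_{i,k}$. There are $C>0$, $\eta\in(0,1]$ and $\gamma^-\ge0$ such that, for all $i,k,y,z$,

$$\|\varphi_{i,k}(y)\|\le C,\qquad\|\varphi_{i,k}(y+z)-\varphi_{i,k}(y)\|\le\frac{C(1+\|z\|)^2}{(1+\|y\|)^{1+\eta}},\tag{8}$$

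$$\|\psi_k(y)\|\le\frac C{(1+\|y\|)^{\eta}},\qquad y^T\psi_k(y)\le-q\gamma^-+\frac C{(1+\|y\|)^{\eta}}.\tag{9}$$

A4 limits the signal far from the root and allows arbitrarily accurate sensing at bounded distances. A5 requires a restoring force far from the root. With equal step-sizes, (9) concerns only the global function $f_k$.

### 3.2 Main results

**Theorem 1** *Assume A1, A2 b) and A3. Suppose the $\varphi_{i,k}$ are uniformly bounded and, for some $\beta_i>0$, $C>0$ and $\eta\in(0,1]$,*

$$\Big\|\varphi_{i,k}(y)+\beta_i\frac y{\|y\|^2}\Big\|\le C\|y\|^{-1-\eta}\qquad\text{for all }i,k\text{ and }\|y\|\ge1.\tag{10}$$

*Set*

$$\gamma=\Big(\sum_{i=1}^N\frac{\beta_i^2}{q\sigma_i^2}\Big)^{1/2},\qquad a_i=\frac{N\beta_i}{\gamma\sigma_i^2}.\tag{11}$$

*i) If $\gamma<l-2$, then $e_k^-\to\infty$ a.s. for every admissible algorithm. Moreover, for every $r>0$,*

$$\sup_{\text{admissible algorithms}}\mathbb P\big(e_k^-\le r\text{ for some }k\ge n\big)=n^{-(l-2-\gamma)/2+o(1)}.\tag{12}$$

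*Algorithm (4)–(5) attains this exponent, even with $e_k^+$ in place of $e_k^-$.*

*ii) If $\gamma\ge l-2$, then algorithm (4)–(5) satisfies $\liminf_ke_k^+=0$ a.s.*

*iii) Let $p>0$. If $\gamma>l+p$, then $\frac1n\sum_{k=1}^n\mathbb E(e_k^+)^p$ is bounded for algorithm (4)–(5). If $\gamma<l+p-(2p+4)/l$, then $\frac1n\sum_{k=1}^n\mathbb E(e_k^-)^p\to\infty$ for every admissible algorithm.*

Theorem 1 follows from two more general statements.

**Theorem 2** *Assume A1, A2 a) and A4, and consider any admissible algorithm.*

*i) If $0<\zeta<(l-2-\gamma^+)/2$ and $r>0$, then*
$$\mathbb P(e_k^-\le r\text{ for some }k\ge n)\le Cn^{-\zeta},$$
*with $C$ independent of $n$ and of the algorithm. In particular, $e_k^-\to\infty$ a.s. if $\gamma^+<l-2$.*

*ii) Assume also A2 b). If $\gamma^+<l-4/l$, then $\frac1n\sum_{k=1}^n\mathbb P(e_k^-\le r)\to0$ for every $r$. If $p>0$ and $\gamma^+<l+p-(2p+4)/l$, then $\frac1n\sum_{k=1}^n\mathbb E(e_k^-)^p\to\infty$.*

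**Theorem 3** *Assume A1, A2 b), A3 and A5, and consider algorithm (4)–(6).*

*i) If $\gamma^-<l-2$, $\zeta>(l-2-\gamma^-)/2$ and $r>0$, then for some $c>0$ and all $n\ge1$,*
$$\mathbb P(e_k^+\le r\text{ for some }k\ge n)\ge cn^{-\zeta}.$$

*ii) If $\gamma^-\ge l-2$, then $\liminf_ke_k^+=0$ a.s.*

*iii) If $0<p<\gamma^--l$, then $\sup_n\frac1n\sum_{k=1}^n\mathbb E(e_k^+)^p<\infty$.*

**Remark 1** Inverse distance is the critical rate of fading. Let the $\varphi_{i,k}$ be uniformly bounded and equal to $-\beta_iy/\|y\|^{1+\alpha}$ for $\|y\|\ge1$, with $\beta_i>0$. If $\alpha>1$, then A4 holds with $\gamma^+=0$, so any number of agents loses the root, however small $q$ is. If $0<\alpha<1$, then A5 holds for every $\gamma^-$, so all moments are bounded on average.

## 4 Auxiliary sequences

Theorem 2 rests on a sequence of conditional densities, and Theorem 3 on a weighted average of the estimates. Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on time or on the admissible algorithm.

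### 4.1 The conditional densities

Assume A1, A2 a) and A4. Fix $s>0$, $s\ne1$, with
$$s\gamma^+<l-2.$$
Write $\|u\|_s=(\int u^s)^{1/s}$, and let $H_t$ be convolution with $\mathcal N(0,tq\mathbf I_l)$. Call $u\ge0$ *regular* if it is bounded, $0<\|u\|_1<\infty$, and, when $s<1$, it is dominated by a multiple of a Gaussian density. Define

$$\mathcal D(u)=\Big|\int u^s-\int(H_1u)^s\Big|,\qquad V_r(y)=\max\{\|y\|,r\}^{-2},\qquad\vartheta_r=(1+\sqrt{lq}/r)^{-2}.$$

Put $u^\circ=H_1u$ if $s>1$, and $u^\circ=u$ if $s<1$.

We use the inequalities of Hardy and Sobolev [19]: for $\phi\in H^1(\mathbb R^l)$ and $z\in\mathbb R^l$,

$$\|\nabla\phi\|_2^2\ge\frac{(l-2)^2}4\int\frac{\phi(y)^2}{\|y-z\|^2}\,dy,\qquad\|\nabla\phi\|_2^2\ge c\|\phi\|_{2l/(l-2)}^2.\tag{13}$$

**Lemma 1** *Let $u$ be regular. Then $\int(H_tu)^s$ decreases in $t$ if $s>1$ and increases if $s<1$. Moreover:*

*i) For all $z$ and $r>0$,*
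$$\mathcal D(u)\ge\vartheta_r\frac{q|s-1|(l-2)^2}{2s}\int V_r(y-z)\,u^\circ(y)^s\,dy.$$

*ii) If $s>1$, then $\mathcal D(u)\ge c\|H_1u\|_s^{s+\nu}\|u\|_1^{-\nu}$, where $\nu=\frac{2s}{l(s-1)}$.*

*iii) If $s<1$, then $\|u\|_1^s\le C\big(\int(H_1u)^s\big)^{1-\mu}\mathcal D(u)^\mu$, where $\mu=\min\{1,l(1-s)/2\}$.*

*Proof* By Hölder's inequality, the first two spatial derivatives of $H_tu$ are $O((H_tu)^{1-\varepsilon})$ for every $\varepsilon\in(0,1)$, locally uniformly in $t>0$. This justifies differentiating $\int(H_tu)^s$ and integrating by parts. The derivative is $-\frac{2q(s-1)}s\|\nabla(H_tu)^{s/2}\|_2^2$. Since the integral is continuous at $t=0$,

$$\mathcal D(u)=\frac{2q|s-1|}s\int_0^1\|\nabla(H_tu)^{s/2}\|_2^2\,dt.\tag{14}$$

i) By (13) and (14), it suffices to take $z=0$ and show, for $0<t<1$, that
$$\int\|y\|^{-2}(H_tu)^s\ge\vartheta_r\int V_r\,(u^\circ)^s.$$

Let $s>1$. For all $y,x$ we have $\|y\|^2V_r(y+x)\le(1+\|x\|/r)^2$. Hence $\vartheta_rH_{1-t}V_r(y)\le\|y\|^{-2}$. Jensen's inequality gives $(H_1u)^s\le H_{1-t}[(H_tu)^s]$, and the symmetry of $H_{1-t}$ proves the claim.

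Let $s<1$. Jensen's inequality gives both $(H_tu)^s\ge H_t(u^s)$ and
$$H_t(\|\cdot\|^{-2})(y)\ge(\|y\|^2+lq)^{-1}\ge\vartheta_rV_r(y).$$
The claim follows in the same way.

ii) Put $s^*=sl/(l-2)$. By (13), the integrand in (14) is at least $c\|H_tu\|_{s^*}^s$. Interpolating $L^s$ between $L^1$ and $L^{s^*}$ gives
$$\|H_tu\|_{s^*}^s\ge\|H_tu\|_s^{s+\nu}\|u\|_1^{-\nu}.$$
Now use $\|H_tu\|_s\ge\|H_1u\|_s$.

iii) By (13) and (14), some $t\in[1/2,1]$ has $\|H_tu\|_{s^*}^s\le C\mathcal D(u)$. If $s^*\ge1$, interpolation gives $\|u\|_1\le\|H_tu\|_s^{1-\mu}\|H_tu\|_{s^*}^\mu$, and $\|H_tu\|_s\le\|H_1u\|_s$. If $s^*<1$, then $\mu=1$. In that case Jensen's inequality for the probability density $u/\|u\|_1$ gives $\|H_tu\|_{s^*}\ge c\|u\|_1$. □

Fix an admissible algorithm and a radius $r$. Let $d_k(y)$ be the distance from $y$ to the nearest of the $2N$ points $z_{i,k}$, $g_{k-1}(x_{i,k-1})$, $i\in\mathcal V$. These points are $\mathcal F_{k-1}$-measurable. Set
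$$\mathcal C_k=\{y:d_k(y)\le r\},\qquad\varrho_k=d_k(\theta_k).$$
We say that a *contact* occurs at time $k$ if $\varrho_k\le r$. Let $\tau_m=\inf\{k\ge1:\varrho_{m+k}\le r\}$ and $\tau=\tau_0$.

Two reductions will be used.

1) Given $\mathcal F_m^*$, the continuation of the algorithm is admissible for the model shifted by $m$. The assumptions are uniform in time. It is therefore enough to treat $m=0$, with $\theta_1\sim\mathcal N(y_1,q\mathbf I_l)$ for an arbitrary $y_1$.

2) We also consider the *uniform start*, in which $\theta_1$ is uniform on the ball with centre $y_1$ and radius $R>2Nr$. The law of the process is linear in the density of $\theta_1$, and the Gaussian density is at least $c_R>0$ times the uniform one. Hence lower bounds on expectations of nonnegative variables pass from the uniform start to the Gaussian start, with a factor $c_R$.

Let $\mathbb P_0$ be the measure under which the seed keeps its law and the observations $O_{i,k}\sim\mathcal N(b_{i,k},\sigma_i^2\mathbf I_l)$ are independent of each other and of the seed. With $\tilde\varphi_{i,k}(y)=\varphi_{i,k}(z_{i,k}-y)-b_{i,k}$, the likelihood ratio for $\theta_k=y$ is

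$$L_k(y)=\exp\sum_i\sigma_i^{-2}\Big(\tilde\varphi_{i,k}(y)^T(O_{i,k}-b_{i,k})-\tfrac12\|\tilde\varphi_{i,k}(y)\|^2\Big).$$

Let $G_k$ be the push-forward of densities by $g_k$. It preserves mass. By A2 a) and duality, it does not increase the $L^s$ norm for $1<s\le\infty$. Starting from the density $\hat u_1$ of $\theta_1$, define

$$u_k=\hat u_kL_k\mathbb I_{\mathcal C_k^c},\qquad\tilde u_k=G_ku_k,\qquad\hat u_{k+1}=H_1\tilde u_k.\tag{15}$$

For fixed observations, $L_k$ is bounded in $y$. Hence these functions are regular when $s>1$, and also when $s<1$ under A2 b).

By Bayes' formula, for every nonnegative $\mathcal F_{k-1}$-measurable random function $\phi$,

$$\mathbb E\big[\phi(\theta_k)\mathbb I_{[\tau\ge k]}\big]=\mathbb E_0\int\phi\,\hat u_k.\tag{16}$$

Also $\mathbb E_0[L_k(y)\mid\mathcal F_{k-1}]=1$, and

$$\mathbb E_0[L_k(y)^s\mid\mathcal F_{k-1}]=e^{\pm J_k(y)},\qquad J_k=\frac{s|s-1|}2\sum_i\frac{\|\tilde\varphi_{i,k}\|^2}{\sigma_i^2},\tag{17}$$

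where the sign is that of $s-1$.

The next lemma says that distant observations undo at most a fixed fraction of the spreading. It is the source of the threshold.

**Lemma 2** *There is $\delta\in(0,1)$ such that, for all sufficiently large $r$, all $k$, all queries and all regular $u$,*

$$\int_{\mathcal C_k^c}(e^{J_k}-1)(u^\circ)^s\le(1-\delta)\mathcal D(u).\tag{18}$$

*Proof* Choose $\gamma_i>\beta_i/(\sigma_i\sqrt q)$ and $\delta$ with $s^2\sum_i\gamma_i^2<(1-\delta)(l-2)^2$. By A4, $J_k=O(r^{-2})$ outside $\mathcal C_k$, uniformly. Hence, for large $r$,
$$e^{J_k(y)}-1\le\frac{qs|s-1|}2\sum_i\gamma_i^2V_r(y-z_{i,k}),\qquad y\notin\mathcal C_k.$$
Apply Lemma 1 i) at each centre $z_{i,k}$. The left side of (18) is then at most
$$\frac{s^2\sum_i\gamma_i^2}{\vartheta_r(l-2)^2}\,\mathcal D(u),$$
and $\vartheta_r\to1$ as $r\to\infty$. □

In the rest of this subsection, $r$ is any radius for which Lemma 2 holds. Constants may depend on $s$ and $r$.

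**Lemma 3** *Let $s>1$ and $\zeta_s=(l-2)(s-1)/(2s)$. For all $m\ge0$ and $t>0$,*
$$\mathbb P(t<\tau_m<\infty\mid\mathcal F_m^*)\le Ct^{-\zeta_s},\qquad\mathbb P(\tau_m=\infty\mid\mathcal F_m^*)\ge c.$$

*Proof* We treat both starts together. Since $\|\hat u_1\|_s\le C$ for both, the constants up to (21) do not depend on $R$. Define
$$Z_k=\mathbb E_0\|\tilde u_k\|_s,\qquad X_k=\|\tilde u_k\|_s^{1-s}\mathcal D(\tilde u_k),\qquad Y_k=\mathbb E_0X_k\le Z_k.$$
By (17) and Jensen's inequality, $Z_1\le C\|\hat u_1\|_s$.

By (17) and (18),
$$\mathbb E_0\Big[\int u_{k+1}^s\,\Big|\,\mathcal F_k\Big]\le\int(H_1\tilde u_k)^s+(1-\delta)\mathcal D(\tilde u_k)=\int\tilde u_k^s-\delta\mathcal D(\tilde u_k).$$
The concavity of $x^{1/s}$ and the bound $\|\tilde u_{k+1}\|_s\le\|u_{k+1}\|_s$ give

$$Z_{k+1}\le Z_k-(\delta/s)Y_k.\tag{19}$$

If $\|H_1\tilde u_k\|_s\le\frac12\|\tilde u_k\|_s$, then $X_k\ge\frac12\|\tilde u_k\|_s$. Otherwise Lemma 1 ii) gives $X_k\ge c\|\tilde u_k\|_s^{1+\nu}\|\tilde u_k\|_1^{-\nu}$. In both cases
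$$\|\tilde u_k\|_s\le2X_k+CX_k^{1/(1+\nu)}\|\tilde u_k\|_1^{\nu/(1+\nu)}.$$
We have $\mathbb E_0\|\tilde u_k\|_1\le1$ and $Y_k\le Z_1\le C$. Hölder's inequality therefore yields $Z_k\le CY_k^{1/(1+\nu)}$.

By (19), $Z_{k+1}\le Z_k(1-cZ_k^\nu)$, so $Z_{k+1}^{-\nu}\ge Z_k^{-\nu}+c\nu$. With $n_0=\lceil\|\hat u_1\|_s^{-\nu}\rceil$, this gives

$$Z_k\le C(n_0+k)^{-1/\nu}.\tag{20}$$

Next we bound the probability of contact by the decrease of $Z_k$. Apply Hölder's inequality and Lemma 1 i) on each ball of $\mathcal C_{k+1}$. With (16), we obtain
$$\mathbb P(\tau=k+1)=\mathbb E_0\int_{\mathcal C_{k+1}}H_1\tilde u_k\le C\,\mathbb E_0\mathcal D(\tilde u_k)^{1/s}\le CY_k^{1/s}Z_k^{1-1/s}.$$
By (19), $\sum_{k\ge j}Y_k\le CZ_j$. Hölder's inequality for sums then gives, for integers $j,j'\ge1$,
$$\mathbb P(j<\tau\le j+j')\le C(j')^{1-1/s}Z_j.$$

Sum this over the blocks with $j'=n_0+j=2^h(n_0+n)$, $h=0,1,\dots$, and use (20). Since $1/\nu-(1-1/s)=\zeta_s>0$,

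$$\mathbb P(n<\tau<\infty)\le C(n_0+n)^{-\zeta_s},\qquad n\ge1.\tag{21}$$

For the Gaussian start this proves the first assertion.

For the uniform start, $\|\hat u_1\|_s\to0$ and $n_0\to\infty$ as $R\to\infty$. Also $\mathbb P(\tau=1)\le C\|\hat u_1\|_s$. So for a fixed large $R$ we have $\mathbb P(\tau=\infty)\ge1/2$. Reduction 2) gives the second assertion. □

**Lemma 4** *Assume A2 b). Let $s<1$, $p'=l(1-s)/s$, $0\le p<p'$ and $\zeta>(p'-p)/2$. There is $k_0$ such that, for all $m\ge0$ and $k\ge k_0$,*
$$\mathbb E\big[\varrho_{m+k}^p\mathbb I_{[\tau_m\ge k]}\mid\mathcal F_m^*\big]\ge ck^{-\zeta}.$$
*Here $\varrho^0=1$.*

*Proof* By the two reductions, we may take $m=0$ and the uniform start. Define
$$A_k=\mathbb E_0\int\hat u_k^s,\qquad S_k=\mathbb E_0\|\hat u_k\|_1^s,\qquad I_k=\int_{\mathcal C_k}\hat u_k.$$
Let $y_{k+1}=g_k(y_k)$. By (16), $\mathbb E_0\hat u_k$ is at most $c_R^{-1}$ times the density of $\mathcal N(y_k,kq\mathbf I_l)$. In particular $A_k\le\int(\mathbb E_0\hat u_k)^s<\infty$.

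*Step 1: a recursion.* By (17) and (18),
$$\mathbb E_0\int_{\mathcal C_k^c}\hat u_k^s=\mathbb E_0\int u_k^se^{J_k}\le\mathbb E_0\Big[\int(H_1u_k)^s-\delta\mathcal D(u_k)\Big].$$
Rigid motions commute with $H_1$, so $\int(H_1u_k)^s=\int\hat u_{k+1}^s$. Also $\int_{\mathcal C_k}\hat u_k^s\le CI_k^s$. Hence

$$A_{k+1}-\delta\,\mathbb E_0\mathcal D(u_k)\ge A_k-C\,\mathbb E_0I_k^s.\tag{22}$$

By the concavity of $x^s$,
$$S_{k+1}\le\mathbb E_0(\|\hat u_k\|_1-I_k)^s\le S_k-s\,\mathbb E_0\big[I_k\|\hat u_k\|_1^{s-1}\big].$$
Put $h_k=1-S_{k+1}/S_k\in[0,1)$ and $\chi_k=(S_k/A_k)^{1/\mu}$. Hölder's inequality gives
$$\mathbb E_0I_k^s\le\big(\mathbb E_0[I_k\|\hat u_k\|_1^{s-1}]\big)^sS_k^{1-s}\le CS_kh_k^s.$$
Lemma 1 iii) and Hölder's inequality give $\mathbb E_0\mathcal D(u_k)\ge cA_{k+1}\chi_{k+1}$. Thus, with $c_1>0$ and $C$ independent of $R$,

$$A_{k+1}(1-c_1\chi_{k+1})\ge A_k(1-C\chi_k^\mu h_k^s).\tag{23}$$

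*Step 2: a lower bound on $A_k$.* Fix $\varepsilon\in(0,1/4]$. Young's inequality gives $C\chi^\mu h^s\le\varepsilon h+C_\varepsilon\chi^{\mu/(1-s)}$, and $\mu/(1-s)>1$ because $l\ge3$. So there is $\chi^*\in(0,1/(2c_1)]$ such that, for $\chi\le\chi^*$ and $h\in[0,1]$,
$$1-C\chi^\mu h^s\ge1-\varepsilon h-\tfrac12c_1\chi\ge(1-\varepsilon h)(1-c_1\chi)\ge(1-h)^\varepsilon(1-c_1\chi).$$

We have $S_1=1$, and $A_1\to\infty$ as $R\to\infty$. Fix $R$ with $(2/A_1)^{1/\mu}\le\chi^*$. If $\chi_j\le\chi^*$ for all $j<k$, then (23) telescopes to

$$A_k\ge A_1(1-c_1\chi_1)S_k^\varepsilon\ge\tfrac12A_1S_k^\varepsilon.\tag{24}$$

Since $S_k\le1$, this gives $\chi_k\le\chi^*$. By induction, (24) holds for all $k$.

*Step 3: comparison with the spread of the root.* Let $\Omega$ be the ball with centre $y_k$ and radius $t\ge\sqrt k$. The Gaussian bound on $\mathbb E_0\hat u_k$ gives

$$A_k\le\mathbb E_0\int_\Omega\hat u_k^s+Ck^{l/2}e^{-ct^2/k}.\tag{25}$$

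The first term is at most $Ct^lS_k$. Taking $t=\sqrt k\,S_k^{-1/(2l)}$ yields $A_k\le Ck^{l/2}S_k^{1/2}$. With (24), it follows that $S_k\ge ck^{-2l}$, and then that $A_k\ge ck^{-2l\varepsilon}$.

Now take $t=k^{1/2+\varepsilon}$. For large $k$, the last term of (25) is at most $A_k/2$. Since $ps/(1-s)=lp/p'<l$, Hölder's inequality gives
$$\int_\Omega\hat u_k^s\le\Big(\int d_k^p\,\hat u_k\Big)^s\Big(\int_\Omega d_k^{-lp/p'}\Big)^{1-s}\le C\Big(t^{p'-p}\int d_k^p\,\hat u_k\Big)^s.$$
By Jensen's inequality and (16),
$$\mathbb E[\varrho_k^p\mathbb I_{[\tau\ge k]}]\ge ck^{-(1/2+\varepsilon)(p'-p)-2l\varepsilon/s}.$$
A small enough $\varepsilon$ finishes the proof. □

### 4.2 The weighted average and the disagreement

Assume A1, A2 b), A3 and A5, and consider (4)–(6). Column stochasticity gives $\sum_i\pi_{i,k}=N$. Define
$$\bar x_k=\frac1N\sum_i\pi_{i,k}x_{i,k},\qquad\Delta_k=\bar x_k-\theta_k,\qquad\Xi_k=1+\|\xi_k\|+\sum_i\|\epsilon_{i,k}\|.$$

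**Lemma 5** *We have $\kappa^{NB}\le\pi_{i,k}\le N$. There are constants $\rho\in(0,1)$ and $C_0,D_0\ge1$ such that*

$$\max_i\|x_{i,k}-\bar x_k\|\le D_k,\qquad\text{where }D_{k+1}=\rho D_k+C_0\Xi_{k+1}.\tag{26}$$

*Every moment of $D_k$ is bounded in $k$.*

*Proof* The set of agents reached from a given agent grows in every $B$ steps until it is $\mathcal V$. So every product of $NB$ consecutive weight matrices has all entries at least $\kappa^{NB}$. Together with $w_{ii}(k)\ge\kappa$, this gives the bounds on $\pi_{i,k}$.

The matrices $[w_{ij}(k)\pi_{j,k}/\pi_{i,k+1}]$ are row stochastic, and their products over $NB$ steps have all entries at least $\kappa^{2NB}/N$. They never increase the seminorm $\max_{i,j}\|x_i-x_j\|$, and they contract it by the factor $1-\kappa^{2NB}$ every $NB$ steps.

The maps $g_k$ preserve this seminorm and commute with convex combinations. The inputs $a_iO_{i,k}/\pi_{i,k}$ have norm at most $C\Xi_k$. By superposition,
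$$\max_{i,j}\|x_{i,k}-x_{j,k}\|\le C\rho^k+C\sum_{t=1}^k\rho^{k-t}\Xi_t$$
for some $\rho<1$. This proves (26). The moment bound follows from Minkowski's inequality. □

For $M\ge3$, write $\langle y\rangle=(M^2+\|y\|^2)^{1/2}$. We use two kinds of test function:

- for $\lambda\ne0$ with $\lambda<\gamma^--l+2$, take $v(y)=\langle y\rangle^\lambda/\lambda$ and $\ell(y)=\langle y\rangle^{\lambda-2}$;
- for $\lambda=0$ and $\gamma^-\ge l-2$, take $v(y)=\log\log\langle y\rangle$ and $\ell(y)=(\langle y\rangle\log\langle y\rangle)^{-2}$.

**Lemma 6** *In either case, let $Q_k=D_k^2\langle\Delta_k\rangle^{\lambda-2-\eta}$. There are $M\ge3$ and $K,R_0>0$ such that $\Phi_k=v(\Delta_k)+KQ_k$ satisfies*

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k^*]\le\Phi_k-c\,\ell(\Delta_k)+C\,\mathbb I_{[\|\Delta_k\|+D_k\le R_0]}.\tag{27}$$

*Moreover, $\mathbb E\|\Delta_n\|^2\le Cn$ for $n\ge1$.*

*Proof* By (5), $\bar x_{k+1}=g_k(\bar x_k)+\frac1N\sum_ia_iO_{i,k+1}$. Put $y=U_k\Delta_k$, so that $\|y\|=\|\Delta_k\|$. Then $\Delta_{k+1}=y+\omega$, where

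$$\omega=\frac1N\sum_ia_i\varphi_{i,k+1}\big(y+U_k(x_{i,k}-\bar x_k)-\xi_{k+1}\big)+\Big(\frac1N\sum_ia_i\epsilon_{i,k+1}-\xi_{k+1}\Big).\tag{28}$$

By (6), the last bracket is $\mathcal N(0,2q\mathbf I_l)$ and independent of $\mathcal F_k^*$. By (8) and (26), the first sum is bounded and differs from $\psi_{k+1}(y)$ by at most $CD_k^2\Xi_{k+1}^2(1+\|y\|)^{-1-\eta}$. Hence $\|\omega\|\le C_1\Xi_{k+1}$, with $C_1$ independent of $M$. Using also (9),
$$\mathbb E[y^T\omega\mid\mathcal F_k^*]\le-q\gamma^-+CD_k^2\langle y\rangle^{-\eta},\qquad\big\|\mathbb E[\omega\omega^T\mid\mathcal F_k^*]-2q\mathbf I_l\big\|\le CD_k^2\langle y\rangle^{-\eta}.$$
In particular $\mathbb E\|\Delta_{k+1}\|^2\le\mathbb E\|\Delta_k\|^2+C$, which proves the last assertion.

For every $x$, both $\langle y+x\rangle/\langle y\rangle$ and its reciprocal are at most $1+\|x\|/M$. Also $D_{k+1}^2\le\rho D_k^2+C\Xi_{k+1}^2$. Fix $M$ so large that
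$$\rho'=\rho\,\mathbb E(1+C_1\Xi_1/M)^{|\lambda-2-\eta|}<1.$$
Then

$$\mathbb E[Q_{k+1}\mid\mathcal F_k^*]\le\rho'Q_k+C\langle y\rangle^{\lambda-2-\eta}.\tag{29}$$

The derivatives of $v$ of order $j=1,2,3$ are $O(\langle y\rangle^{\lambda-j})$. For $\lambda\neq0$,
$$\nabla v=\langle y\rangle^{\lambda-2}y,\qquad\operatorname{tr}\nabla^2v=(l+\lambda-2)\ell(y)+O(\langle y\rangle^{\lambda-4}).$$
For $\lambda=0$,
$$\nabla v=\frac y{\langle y\rangle^2\log\langle y\rangle},\qquad\operatorname{tr}\nabla^2v=\frac{l-2}{\langle y\rangle^2\log\langle y\rangle}-\ell(y)+O(\langle y\rangle^{-4}).$$

Expand $v(y+\omega)$ to second order. The remainder has conditional mean $O(\langle y\rangle^{\lambda-3})$. Therefore

$$\mathbb E[v(\Delta_{k+1})\mid\mathcal F_k^*]\le v(\Delta_k)-c_2\ell(y)+CQ_k,\tag{30}$$

with $c_2=q(\gamma^--l+2-\lambda)$ in the first case and $c_2=q$ in the second.

For large $K$, (29) and (30) bound the drift of $\Phi_k$ by $-c_2\ell(y)-Q_k+C_2\langle y\rangle^{\lambda-2-\eta}$. The last term is at most $\frac12c_2\ell(y)$ when $\|y\|$ is large, and at most $Q_k$ when $D_k^2\ge C_2$. This proves (27). □

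## 5 Proof of the main results

*Proof of Theorem 2* Write $r'$ for the radius in the statement. Take the contact radius $r\ge L_gr'+1$ large enough for Lemma 2. Then

$$e_k^-\le r'\ \text{ and }\ \|\xi_{k+1}\|\le1\quad\Longrightarrow\quad\text{a contact occurs at time }k+1.\tag{31}$$

i) As $s\uparrow(l-2)/\gamma^+$, which is read as $\infty$ if $\gamma^+=0$, we have $\zeta_s\uparrow(l-2-\gamma^+)/2$. Choose $s>1$ with $s\gamma^+<l-2$ and $\zeta_s\ge\zeta$.

Let $T_0=0$, and let $T_1,T_2,\dots$ be the successive contact times. Lemma 3 applies at these stopping times, so $\mathbb P(T_j<\infty)\le(1-c)^j$. If a contact occurs after time $n$, then some finite gap $T_j-T_{j-1}$ exceeds $n/(2j^2)$. Hence
$$\mathbb P(\text{a contact occurs after time }n)\le\sum_{j\ge1}(1-c)^{j-1}C\,(2j^2/n)^{\zeta_s}\le Cn^{-\zeta}.$$

Apply (31) at the first $k\ge n$ with $e_k^-\le r'$. The probability that such a $k$ exists is then at most $Cn^{-\zeta}/\mathbb P(\|\xi_1\|\le1)$. Letting $n\to\infty$ for each integer $r'$ gives $e_k^-\to\infty$ a.s.

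ii) Take $p=0$ for the first assertion. In both cases the hypothesis reads $\gamma^+<(l-2)(l+p+2)/l$. We can therefore choose $p'\in(p,p+2)$ such that $s=l/(l+p')$ satisfies $s\gamma^+<l-2$. Lemma 4 then holds with some $\zeta\in(0,1)$.

Let $P_m$ be the probability of a contact at time $m$. Decomposing according to the last contact before time $n$ gives

$$\mathbb E\varrho_n^p\ge cn^{-\zeta}\sum_{m=1}^{n-k_0}P_m.\tag{32}$$

For $p=0$ this gives $\sum_{m\le n}P_m=O(n^\zeta)$, and (31) proves the first assertion.

Let $p>0$ and let $n$ be large. If $\sum_{m\le n/2}P_m\ge n/4$, then (32) gives $\mathbb E\varrho_k^p\ge cn^{1-\zeta}$ for all $k\in[3n/4,n]$. Otherwise $\sum_{m\le n/2}\mathbb E\varrho_m^p\ge r^p(n/4-1)$. Thus
$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\varrho_k^p\ge r^p/4.$$
The left side does not depend on $r$, which can be arbitrarily large, so it is infinite. Since $\varrho_{k+1}\le e_k^-+\|\xi_{k+1}\|$, the second assertion follows. □

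*Proof of Theorem 3* Put $E_k=\|\Delta_k\|+D_k\ge e_k^+$.

Suppose $E_k\le R$ and $\|\xi_{k+1}\|\le1$. Given $\mathcal F_k^*$ and $\xi_{k+1}$, each $x_{i,k+1}-\theta_{k+1}$ is then a bounded vector plus $a_i\epsilon_{i,k+1}/\pi_{i,k+1}$. These Gaussian terms are independent, with variances bounded above and away from zero. Hence, for all $r,R>0$,

$$\mathbb P(e_{k+1}^+\le r\mid\mathcal F_k^*)\ge c(r,R)>0\quad\text{on }\{E_k\le R\}.\tag{33}$$

For $R\ge R_0$, let $T=\inf\{k\ge n:E_k\le R\}$. The sequence $\Phi_k$ is bounded below. By (27), $(\Phi_{k\wedge T})_{k\ge n}$ is a supermartingale with a finite limit, and $\sum_{n\le k<T}\ell(\Delta_k)<\infty$ a.s. Since $\ell$ is positive and continuous,

$$\|\Delta_k\|\to\infty\quad\text{a.s. on }\{T=\infty\}.\tag{34}$$

i) Take $\lambda=-2\zeta$. Then $\Phi_k\ge-1/|\lambda|$, and $\lim_k\Phi_k\ge0$ on $\{T=\infty\}$ by (34). Fatou's lemma gives
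$$\mathbb P(T<\infty\mid\mathcal F_n^*)\ge-|\lambda|\Phi_n=\langle\Delta_n\rangle^\lambda\big(1-|\lambda|KD_n^2\langle\Delta_n\rangle^{-2-\eta}\big).$$

By Lemmas 5 and 6, there is $C_3$ such that the event $\{\langle\Delta_n\rangle\le C_3\sqrt n,\ D_n\le C_3\}$ has probability at least $1/2$ for every $n\ge1$. Take $R\ge C_3(1+\sqrt{2|\lambda|K})$. On this event, either $E_n\le R$ and $T=n$, or the right side above is at least $\frac12(C_3\sqrt n)^\lambda$. Thus $\mathbb P(T<\infty)\ge cn^{-\zeta}$. Applying (33) at time $T$ proves the assertion.

ii) Take $\lambda=0$ and $R=R_0$. On $\{T=\infty\}$, (34) forces $\Phi_k\to\infty$, so this event is null. As $n$ is arbitrary, $E_k\le R_0$ infinitely often a.s. By (33) and the conditional Borel–Cantelli lemma, for each $r>0$ we have $e_k^+\le r$ infinitely often a.s.

iii) Take $\lambda=p+2$. Then $\Phi_k\ge0$, and summing (27) gives $\sum_{k<n}\mathbb E\langle\Delta_k\rangle^p\le Cn$. The moments of $D_k$ are bounded, so the assertion follows. □

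*Proof of Theorem 1* Condition (10) gives A4 with $b_{i,k}=0$ and $\gamma^+=\gamma$. The step-sizes (11) satisfy (6) and $\frac1N\sum_ia_i\beta_i=q\gamma$. Hence (9) holds with $\gamma^-=\gamma$.

If $\|y\|\le2$ or $\|z\|\ge\|y\|/2$, the increment bound in (8) follows from boundedness. Otherwise (10) and the mean value theorem bound the increment by $C\|z\|\|y\|^{-2}+C\|y\|^{-1-\eta}$. So A5 holds, and Theorems 2 and 3 give all the assertions. □

## 6 Example

We apply the theorems to target tracking. The figures below are exact consequences of them, and no simulation is involved.

Consider a target in $\mathbb R^3$ with a known nominal velocity and Gaussian position disturbances. It is observed by $N$ identical sensors, on a network satisfying A3, with
$$f_{i,k}(x)=\beta\,\frac{\theta_k-x}{1+\|\theta_k-x\|^2},\qquad\frac{\beta^2}{q\sigma^2}=\frac1{20}.$$
These functions satisfy both (10) and the conditions on the regression functions in [4]. Here $\gamma=\sqrt{N/20}$.

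| Network size | Conclusion |
|---|---|
| $N\le19$ | Every algorithm loses the target almost surely. |
| $N\ge20$ | Algorithm (4)–(6) comes arbitrarily close to it infinitely often, almost surely. |
| $N\le108$ | No algorithm has bounded time-averaged mean-square error. |
| $N\ge501$ | Algorithm (4)–(6) has bounded time-averaged mean-square error. |

For $N=5$ the optimal probability in (12) is $n^{-1/4+o(1)}$, compared with $n^{-1/2+o(1)}$ without observations.

Communication is essential here. An isolated sensor has $\gamma=1/\sqrt{20}<1$, so any number of isolated sensors all lose the target.

## 7 Conclusion

For a root driven by rigid motions and persistent Gaussian noise in dimension $l\ge3$, observed in Gaussian noise through regression functions of the form (10), permanent loss can be avoided exactly when $\gamma\ge l-2$. Constant-step distributed stochastic approximation reaches this threshold over unbalanced time-varying networks and has the optimal exponent below it.

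Two questions remain open. The exact threshold for a bounded time-averaged $p$th moment lies between $l+p-(2p+4)/l$ and $l+p$, and we have not determined it. Also, for shearing dynamics such as the nearly constant velocity model in [4], Theorem 2 i) applies but Theorem 3 does not.

## 8 Notations

| Symbol | Meaning |
|---|---|
| $e_k^-$, $e_k^+$ | Smallest and largest error among the agents |
| $\mathcal F_k$, $\mathcal F_k^*$ | Observed history and full history |
| $\gamma^+$, $\gamma^-$, $\gamma$ | Signal-to-noise indices of A4, A5 and (11) |
| $H_t$, $\mathcal D(u)$ | Heat semigroup, and the absolute change of $\int u^s$ under $H_1$ |
| $\mathcal C_k$, $\tau_m$ | Contact set, and the waiting time for a contact after time $m$ |
| $\hat u_k$, $u_k$, $\tilde u_k$ | Predicted, corrected and transported unnormalized densities |
| $\Delta_k$, $D_k$ | Error of the weighted average, and the disagreement bound |
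| $\mathbb I$ | Indicator function |

## References

1. V. Dupač, A dynamic stochastic approximation method. *Ann. Math. Stat.* **36**, 1695–1702 (1965)
2. H.-F. Chen, K. Uosaki, Convergence analysis of dynamic stochastic approximation. *Syst. Control Lett.* **35**, 309–315 (1998)
3. J. Lei, H.-F. Chen, Distributed stochastic approximation algorithm with expanding truncations. *IEEE Trans. Autom. Control* **65**, 664–679 (2020)
4. K. Fu, H.-F. Chen, W. Zhao, Distributed dynamic stochastic approximation algorithm over time-varying networks. *Auton. Intell. Syst.* **1** (2021)
5. A. Benveniste, M. Métivier, P. Priouret, *Adaptive Algorithms and Stochastic Approximations* (Springer, 1990)
6. E. Belitser, P. Serra, Online tracking of a predictable drifting parameter of a time series. arXiv:1306.0325 (2013)
7. J. Cutler, D. Drusvyatskiy, Z. Harchaoui, Stochastic optimization under distributional drift. *J. Mach. Learn. Res.* **24** (2023)
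8. S. Khodadadian, Stochastic tracking of drifting affine fixed points. arXiv:2610.25699 (2026)
9. S. Shahrampour, A. Jadbabaie, Distributed online optimization in dynamic environments using mirror descent. *IEEE Trans. Autom. Control* **63**, 714–725 (2018)
10. Y. Kaspi, O. Shayevitz, T. Javidi, Searching with measurement dependent noise. arXiv:1611.08959 (2016)
11. E. McCulloch, A. Nahum, Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144 (2026)
12. Localization transitions from closed-loop sensing of active agents. arXiv:2612.09612 (2026)
13. E. Mayer-Wolf, M. Zakai, On a formula relating the Shannon information to the Fisher information for the filtering problem, in *Filtering and Control of Random Processes* (Springer, 1984)
14. V. F. Kovalenko, Yu. A. Semenov, $C_0$-semigroups in $L^p(\mathbb R^d)$ and $\hat C(\mathbb R^d)$ spaces generated by the differential expression $\Delta+b\cdot\nabla$. *Theory Probab. Appl.* **35**, 443–453 (1990)
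15. J. Nash, Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* **80**, 931–954 (1958)
16. D. Kempe, A. Dobra, J. Gehrke, Gossip-based computation of aggregate information, in *Proc. 44th IEEE Symp. Found. Comput. Sci.* (2003), pp. 482–491
17. A. Nedić, A. Olshevsky, Distributed optimization over time-varying directed graphs. *IEEE Trans. Autom. Control* **60**, 601–615 (2015)
18. J. Lamperti, Criteria for the recurrence or transience of stochastic process. I. *J. Math. Anal. Appl.* **1**, 314–330 (1960)
19. A. A. Balinsky, W. D. Evans, R. T. Lewis, *The Analysis and Geometry of Hardy's Inequality* (Springer, 2015)
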